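# A Shuffled Hilbert Curve Projection Distance That Converges at the Wasserstein Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorting two samples along a Hilbert curve gives a transport plan in nearly linear time. The cost of this plan is a metric, the Hilbert curve projection (HCP) distance of Li, Meng, Xu and Yu. They proved the rate $O(n^{-1/(2\max\{d,p\})})$ for a modified empirical distance, which requires a bounded support with a known bounding box. We first refine this rate to the intrinsic dimension. We show that no estimator of the HCP distance improves it when $d\ge p$, and that the unmodified distance can be inconsistent. We then propose the *shuffled HCP (SHCP) distance*, which inserts one permutation at each level of the Hilbert sort. It is a metric, it comes from a sparse transport plan, and it costs $O(dn\log n)$ operations. It converges at the Wasserstein rate $O(n^{-1/\max\{d,2p\}})$, with a logarithmic factor only when $d=2p$. This rate holds for the statistic that is actually computed, needs only a moment condition, and adapts to the intrinsic dimension. On a fixed cube, one choice of permutations serves all distributions simultaneously.

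## 1 Introduction

Many learning methods compare probability distributions through the Wasserstein distance, which is expensive to evaluate on large samples. The HCP distance of Li et al. [1] is an inexpensive surrogate in which each sample is sorted along a Hilbert curve and points of equal rank are matched. Because each sample is processed separately, the result satisfies the triangle inequality.

The statistical guarantee for HCP is weaker than that for the Wasserstein distance. Theorem 3 of [1] gives the rate $n^{-1/(2d)}$ in high dimension, against $n^{-1/d}$, so the required sample size is squared. The theorem also assumes bounded support, and it concerns a modified distance that uses the unknown population bounding box.

We show that the slow rate and the modification reflect real limitations of HCP. A sampling error of order $n^{-1/2}$ in one large block shifts later ranks by about $\sqrt n$ places. Along the curve, this shift moves a typical point by $n^{-1/(2d)}$.

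Our remedy is to permute the ranks inside every block before the block is subdivided. A surplus is then shared proportionally among the sub-blocks instead of being passed along the curve. The permutations are common to all samples, so each sample is still sorted separately. The rates compare as follows.

| Regime | Modified HCP [1] | SHCP (Theorem 3 below) |
|---|---|---|
| $d>2p$ | $n^{-1/(2d)}$ | $n^{-1/d}$ |
| $d=2p$ | $n^{-1/(2d)}$ | $n^{-1/d}\log^{1/p}n$ |
| $p<d<2p$ | $n^{-1/(2d)}$ | $n^{-1/(2p)}$ |
| $d\le p$ | $n^{-1/(2p)}$ | $n^{-1/(2p)}$ |

The exponents in the last column are optimal among all distances that dominate the Wasserstein distance. We also give two variants: one is deterministic, and the other is equivariant under translation and scaling.

## 2 Related Work and Preliminaries

### 2.1 Wasserstein distance and HCP distance

Fix $d\ge2$ and a real $p\ge1$, and put $b=2^d$. We write $\|\cdot\|$ for the $\ell_p$ norm and $\lambda$ for Lebesgue measure on $[0,1)$. Let $\mathscr P_p(\mathbb R^d)$ be the set of probability measures with finite $p$-th moment, and let $\mathrm W_p$ be the Wasserstein distance for $\|\cdot\|$. The empirical measure of $n$ i.i.d. points from $\mu$ is $\mu_n$. Positive constants $c,C$ depend only on $d,p$ unless stated otherwise. For $s,x>0$, set

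$$
\rho_s(x)=\begin{cases}x^{-1/\max\{s,2p\}},&s\ne2p,\\ x^{-1/(2p)}\log^{1/p}(e+x),&s=2p.\end{cases}
$$

The classical bound for $\mathbb E\mathrm W_p(\mu,\mu_n)$ is $O(\rho_d(n))$ [2, 3]. See [4] for versions with intrinsic dimension.

We say that $\mu$ has *dimension at most $s$* if there is an $L$ such that, for all $R\ge1$ and $0<r\le R$, the set $\operatorname{supp}\mu\cap B(0,R)$ is covered by at most $L(R/r)^s$ balls of radius $r$. Every measure has dimension at most $d$.

For $\mu$ with bounded support, let $H_\mu$ be the Hilbert curve $H$ stretched onto the bounding box of $\mu$. As in [1], a side of length zero is given length one. Put

$$
g_\mu(t)=\mu(H_\mu([0,t])),\qquad G_\mu=H_\mu\circ g_\mu^{-1},
$$

where $g_\mu^{-1}$ is the quantile function. The distance of [1] is $\mathrm{HCP}_p(\mu,\nu)=\|G_\mu-G_\nu\|_{L^p(\lambda)}$. The modified distance $\overline{\mathrm{HCP}}_p(\mu,\mu_n)$ uses $H_\mu$ in place of $H_{\mu_n}$ throughout.

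### 2.2 Other sorting-based and tree-based distances

Bernton et al. [5] used Hilbert sorting to compare samples of equal size. Recursive median splits underlie recursive rank matching [6] and HiMAP [7]. For $p=2$ and densities bounded above and below, [6] proves the rate $n^{-\min\{\alpha/2,1/4\}}$ with $\alpha\le1/d$, again for a statistic anchored at the population partition. Flowtree [8] and the merging scheme of BSP-OT [9] compute sparse plans quickly, but they process the two measures jointly.

Kleinberg and Tardos [10], Charikar [11], and Li and Anantharam [12] couple many distributions at once by descending through scales with shared randomness. Our limiting distance $\mathrm{SHCP}_\infty$ is a construction of this kind. Its bound in Lemma 1 is essentially the dyadic coupling bound of [2, 3], from which we also take the decomposition into shells. Finitely many draws from such a coupling do not reproduce the marginals, so they give neither a transport plan nor a metric. Our contribution is a finite construction with exact marginals that keeps the optimal rate. Shared random priorities also appear in memoryless task assignment [13], where the cost is the number of reassignments.

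## 3 Proposed Method

### 3.1 Hilbert sorting and its exact rate

Our first result sharpens the convergence theorem of [1] and shows that a faster worst-case rate requires changing the distance.

**Theorem 1.**

(a) *Let $\mu$ have bounded support. If $\mu$ has dimension at most $s$, then*
$$\mathbb E\overline{\mathrm{HCP}}_p(\mu,\mu_n)\le C_{\mu,s}\,\rho_{2s}(n).$$
*If $\mu(B(x,r))\le Lr^s$ for all $x,r$, then*
$$\mathbb E\overline{\mathrm{HCP}}_p(\mu,\mu_n)\ge c_{L,s}\,n^{-1/(2s)}.$$

(b) *Let $\mu_0$ be uniform on $[0,1]^d$. Every estimator of $\mathrm{HCP}_p(\mu,\mu_0)$ from $n$ samples of $\mu$ has mean absolute error at least $cn^{-1/(2d)}$ for some $\mu$ with density between $1/2$ and $3/2$ on $[0,1]^d$.*

(c) *Let $z$ be the center of $[0,1]^d$ and $\mu=\frac34\mu_0+\frac14\delta_z$. Then $\liminf_n\mathbb E\mathrm{HCP}_p(\mu,\mu_n)>0$.*

When both conditions in (a) hold with $s>p$, the exact order is $n^{-1/(2s)}$. In effect, Hilbert sorting doubles the dimension. Part (c) refutes the suggestion in Section 3.5 of [1] that the unmodified distance should converge like the modified one.

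### 3.2 Shuffled Hilbert curve projection distance

**Cells and walks.** Let $\Omega_\ell=[-2^\ell,2^\ell)^d$ for $\ell\ge0$, and let $\Omega_{-1}=\emptyset$. The *shells* $A_\ell=\Omega_\ell\setminus\Omega_{\ell-1}$ partition $\mathbb R^d$. Divide $\Omega_\ell$ into $b^k$ equal half-open cubes. Their intersections with $A_\ell$, possibly empty, form the family $\mathcal Q_{\ell,k}$ of *cells of level $k$*. Each cell $Q$ has children $Q_1,\dots,Q_b$, listed in Hilbert order.

If $\mu(Q)>0$, put

$$F^\mu_Q(j)=\frac{\mu(Q_1)+\dots+\mu(Q_j)}{\mu(Q)},\qquad 0\le j\le b.$$

A number $v\in[0,1)$ *selects* $Q_j$ if $F_Q^\mu(j-1)\le v<F_Q^\mu(j)$. We also put $J_\ell(\mu)=[\mu(\Omega_{\ell-1}),\mu(\Omega_\ell))$. These intervals partition $[0,1)$.

A *walk* starts at a shell and repeatedly passes to a nonempty child. The closures of its cells shrink to a point, its *limit*.

**Shuffled sorting.** Fix integers $N\ge1$ and $K\ge\log_2N$. Let $I_i=[(i-1)/N,i/N)$, and write $i(t)=i$ for $t\in I_i$. Draw independent uniform *keys* $U_{i,k}\in[0,1)$, for $1\le i\le N$ and $k\ge0$, independently of the data. They are almost surely distinct, which we assume throughout. Write $t'\prec_kt$ if $(U_{i(t'),k},t')$ precedes $(U_{i(t),k},t)$ lexicographically.

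Given $\mu$, we assign a set $E_Q\subset[0,1)$ to each cell, starting from $E_{A_\ell}=J_\ell(\mu)$. For a level-$k$ cell $Q$ of positive mass, define

$$
R_Q(t)=\frac{\lambda\{t'\in E_Q:t'\prec_kt\}}{\mu(Q)},\qquad
E_{Q_j}=\{t\in E_Q:R_Q(t)\text{ selects }Q_j\}.
$$

By induction, $E_Q$ is a finite union of half-open intervals with $\lambda(E_Q)=\mu(Q)$, and $R_Q$ is a piecewise affine bijection from $E_Q$ to $[0,1)$ with slope $1/\mu(Q)$. Each $t$ therefore determines a walk, whose limit we call $S_\mu(t)$.

If $\mu$ has finite support, we shorten the construction. In each level-$K$ cell, $R_Q(t)$ selects directly among the atoms, listed lexicographically. The walk then follows the cells containing the selected atom.

We also need a version in which ranks are replaced by independent uniform numbers. For $t\in J_\ell(\mu)$ and $u=(u_0,u_1,\dots)\in[0,1)^{\mathbb N}$, start at $A_\ell$ and let $u_k$ select the child of the current level-$k$ cell. Call the limit $T_\mu(t,u)$. Let $P$ be the product of uniform laws on $[0,1)^{\mathbb N}$.

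**Definition 1 (SHCP distance).** For $\mu,\nu\in\mathscr P_p(\mathbb R^d)$, set

$$
\mathrm{SHCP}_N(\mu,\nu)=\|S_\mu-S_\nu\|_{L^p(\lambda)},\qquad
\mathrm{SHCP}_\infty(\mu,\nu)=\|T_\mu-T_\nu\|_{L^p(\lambda\otimes P)}.
$$

The first quantity is the one we compute. The second is its population counterpart, which does not depend on $N$, $K$ or the keys. When $N=1$, every $\prec_k$ is the usual order, and on $\Omega_0$ the construction reduces to Hilbert sorting.

**Theorem 2.** *For every choice of keys and every $N\le\infty$, $\mathrm{SHCP}_N$ is a metric on $\mathscr P_p(\mathbb R^d)$, and $\mathrm W_p\le\mathrm{SHCP}_N$.*

*If $N<\infty$ and $\mu,\nu$ have $n$ and $m$ atoms, the induced transport plan has at most $N+n+m-2$ nonzero entries. If moreover $n=m=N$ and the weights are uniform, the plan is a bijection.*

### 3.3 Numerical implementation

Only the order of the keys at each level matters. It therefore suffices to draw $K+1$ uniform permutations $\pi_0,\dots,\pi_K$ of $\{1,\dots,N\}$.

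> **Algorithm 1: Computation of the SHCP distance**
>
> **Input:** two weighted samples and $\pi_0,\dots,\pi_K$. Run Steps 1–3 on each sample separately.
>
> 1. Sort the points by shell, then by $K$-order Hilbert index, then lexicographically. Record the masses of the occupied cells up to level $K$.
> 2. Cut $I_1,\dots,I_N$ at the endpoints of the intervals $J_\ell$, and assign the pieces to their shells.
> 3. For $k=0,\dots,K$, visit the pieces of $I_{\pi_k(1)},I_{\pi_k(2)},\dots$ in turn. Give each piece to the first child of its cell that is not yet full, cutting the piece when it overflows. For $k=K$, the children are the atoms.
> 4. Merge the two step functions. **Output** the resulting plan and $\|S_\mu-S_\nu\|_{L^p(\lambda)}$.

**Computational cost.** With the unit-cost arithmetic used in [1], Step 1 takes $O(nd(K+\log n))$ operations. There are never more than $N+n-1$ pieces, as shown in the proof of Theorem 2. Keeping one pointer per cell, each round of Step 3 takes $O(N+n)$ operations. For $N=\max\{n,m\}$ and $K=\lceil\log_2N\rceil$, the total is $O(dN\log N)$, the same order as for HCP.

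### 3.4 Statistical convergence of the empirical SHCP distance

Let $\varphi_n(x)=\min\{x,\sqrt{x/n}\}$, and define

$$
\Phi_n(\mu)=\sum_{\ell,k\ge0}2^{(\ell-k)p}\sum_{Q\in\mathcal Q_{\ell,k}}\varphi_n(\mu(Q)).
$$

The following is our main result. Expectations are over the samples and the keys.

**Theorem 3.** *Let $\mu,\nu\in\mathscr P_p(\mathbb R^d)$. Then $\mathrm{SHCP}_\infty(\mu,\mu_n)\to0$ almost surely, and $\Phi_n(\mu)\to0$. For $\max\{n,m\}\le N\le\infty$,*

$$
\mathbb E\,\mathrm{SHCP}_N^p(\mu,\mu_n)\le C\,\Phi_n(\mu),
$$

$$
\mathbb E\,\big|\mathrm{SHCP}_N(\mu_n,\nu_m)-\mathrm{SHCP}_\infty(\mu,\nu)\big|^p\le C\big(\Phi_n(\mu)+\Phi_m(\nu)\big).
$$

*Suppose that $\mu$ has dimension at most $s$ and a finite moment of order $q>p/(1-\kappa)$, where $\kappa=\min\{1/2,p/s\}$. Then*

$$\Phi_n(\mu)\le C'\rho_s(n)^p,$$

*where $C'$ depends only on $d,p,s,q$, the covering constant $L$ and a bound on the $q$-th moment.*

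**Corollary 3.1.** *If $\mu$ and $\nu$ have a finite moment of some order $q>2p$, then*

$$
\mathbb E\,\mathrm{SHCP}_n(\mu,\mu_n)+\mathbb E\big|\mathrm{SHCP}_n(\mu_n,\nu_n)-\mathrm{SHCP}_\infty(\mu,\nu)\big|=O(\rho_d(n)).
$$

*Conversely, there is a measure $\mu$ on $[0,1]^d$ such that every distance $D\ge\mathrm W_p$ satisfies $\mathbb ED(\mu,\mu_n)\ge cn^{-1/\max\{d,2p\}}$.*

## 4 Variants of the Shuffled Hilbert Curve Projection Distance

HCP is deterministic and behaves simply under translation and scaling. Each of these properties can be recovered at the rate $\rho_d$.

### 4.1 SHCP distance with frozen keys

In Theorem 3, the measures are chosen before the keys. On a fixed cube, this order can be reversed.

**Theorem 4.** *For each $N$, there is a random variable $\eta$, depending only on the keys, such that $\mathbb E\eta^p\le C\rho_d(N)^p$ and*

$$
\big|\mathrm{SHCP}_N(\mu,\nu)-\mathrm{SHCP}_\infty(\mu,\nu)\big|\le C\eta
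$$

*simultaneously for all probability measures $\mu,\nu$ on $\Omega_0$.*

By Markov's inequality, $\eta\le C\rho_d(N)$ for at least 99% of all keys. Freeze any such keys. Combining Theorem 4 with the case $N=\infty$ of Theorem 3 gives a deterministic metric with

$$\mathbb E\,\mathrm{SHCP}_N(\mu,\mu_n)\le C\rho_d(n)\quad\text{for all }\mu\text{ on }\Omega_0\text{ and all }n\le N.$$

The two-sample bound follows in the same way. Theorem 4 also covers measures that depend on the keys, such as a model trained with this distance as its loss.

### 4.2 Standardized SHCP distance

Let $c_\mu$ be the mean of $\mu$, and let $\sigma_\mu=\int\|x-c_\mu\|\,d\mu$. Draw one uniform shift $\xi\in[0,1)^d$, independent of the data and the keys and shared by all measures. Let $\mu^\xi$ be the law of $(X-c_\mu)/\sigma_\mu+\xi$ for $X\sim\mu$.

**Definition 2.** The distance $\widetilde{\mathrm{SHCP}}_N$ is obtained from Definition 1 by using the maps

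$$\widetilde S_\mu=c_\mu+\sigma_\mu(S_{\mu^\xi}-\xi),\qquad \widetilde T_\mu=c_\mu+\sigma_\mu(T_{\mu^\xi}-\xi).$$

Both maps equal $c_\mu$ when $\sigma_\mu=0$.

These maps have law $\mu$, so we again obtain metrics that dominate $\mathrm W_p$. Replacing $X$ by $aX+z$, with $a>0$, replaces $\widetilde S_\mu$ by $a\widetilde S_\mu+z$. The frame is now estimated from the data, as it is for HCP, but the failure in Theorem 1(c) does not occur.

**Theorem 5.** *If $\mu,\nu$ have bounded supports and $N\ge n$, then*

$$
\mathbb E\big|\widetilde{\mathrm{SHCP}}_N(\mu_n,\nu_n)-\widetilde{\mathrm{SHCP}}_\infty(\mu,\nu)\big|^p\le C_{\mu,\nu}\,\rho_d(n)^p.
$$

*Both terms use the same $\xi$, and the expectation includes $\xi$.*

All proofs appear in the Appendix.

## 5 Conclusion

The rate of Li et al. is sharp for their distance when $d\ge p$, and the loss comes from using the same order of ranks at every scale. Shuffling between scales gives the Wasserstein exponent while keeping the metric property, a sparse plan and the running time.

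**Limitations and future work.** We do not claim that the logarithm at $d=2p$ is necessary, and we have not optimized the dependence of the constants on $d$. Theorem 4 shows that most keys are good but gives no explicit choice. Like HCP, SHCP is an upper bound for $\mathrm W_p$ and is not a consistent estimator of it. We report no experiments.

## Appendix A: The Proofs of Theorems and Corollaries

### A.1 Preliminaries

We abbreviate $\mathrm{SHCP}_N$ to $D_N$ and use three elementary facts.

1. If a random walk visits every cell $Q$ with probability $\mu(Q)$, its limit has law $\mu$. Indeed, the walk has the same law as the sequence of cells containing $X\sim\mu$.

2. Two walks *part at $Q$* if $Q$ is their last common cell. If they share a cell of $\mathcal Q_{\ell,k}$, their limits are within $C2^{\ell-k}$. If both start in shells of index at most $\ell$, their limits are within $C2^\ell$.

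3. For all $x>0$,
$$\sum_{k\ge0}2^{-kp}\min\{1,\sqrt{2^{ks}/x}\}\le C_{p,s}\,\rho_s(x)^p.\tag{1}$$
This is immediate for $x\le1$. For $x>1$, split the sum at $2^{ks}=x$ into two geometric sums.

A *mass function* $\alpha$ assigns nonnegative numbers to cells, is additive over children, vanishes on empty cells, and gives the shells total mass one. Every probability measure defines one. The definition of $T_\alpha$ extends to mass functions without change. Put

$$
\Delta(\alpha,\beta)=\sum_{\ell,k\ge0}2^{(\ell-k)p}\sum_{Q\in\mathcal Q_{\ell,k}}|\alpha(Q)-\beta(Q)|.
$$

**Lemma 1.** *For all mass functions, $\|T_\alpha-T_\beta\|^p_{L^p(\lambda\otimes P)}\le C\Delta(\alpha,\beta)$.*

*Proof.* Suppose that the walks start in different shells, the outer one being $A_\ell$. Then $t$ lies between $\sum_{j<\ell}\alpha(A_j)$ and $\sum_{j<\ell}\beta(A_j)$. This has probability at most $\sum_{j\ge\ell}|\alpha(A_j)-\beta(A_j)|$. Multiplying by $C2^{\ell p}$ and summing over $\ell$ gives at most $C\Delta(\alpha,\beta)$.

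Suppose instead that they part at a level-$k$ cell $Q$. Then both masses of $Q$ are positive, and $u_k$ lies between $F_Q^\alpha(j)$ and $F_Q^\beta(j)$ for some $j$. The $\beta$-walk visits $Q$ with probability $\beta(Q)$, independently of $u_k$. With $\theta=F_Q^\alpha(j)$,

$$
\beta(Q)\,|F^\beta_Q(j)-\theta|=\Big|(1-\theta)\sum_{i\le j}(\beta-\alpha)(Q_i)-\theta\sum_{i>j}(\beta-\alpha)(Q_i)\Big|.
$$

Hence the walks part at $Q$ with probability at most $b\sum_i|\alpha(Q_i)-\beta(Q_i)|$. Apply Fact 2 and sum over $Q$. ∎

The next lemma is where the shuffling is used.

**Lemma 2.** *For fixed $\mu,\nu\in\mathscr P_p(\mathbb R^d)$ and $N<\infty$,*
$$\mathbb E|D_N(\mu,\nu)-D_\infty(\mu,\nu)|^p\le C\big(\Phi_N(\mu)+\Phi_N(\nu)\big).$$

*Proof.* Let $U_i=(U_{i,k})_{k\ge0}$ and $\bar T_\mu(t)=T_\mu(t,U_{i(t)})$. For any measurable $E\subset[0,1)$, the numbers $\lambda(E\cap I_i)$ are at most $1/N$ and sum to $\lambda(E)$. Thus

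$$\Big(\sum_i\lambda(E\cap I_i)^2\Big)^{1/2}\le\varphi_N(\lambda(E)).\tag{2}$$

*Step 1: ranks and keys.* Fix a cell $Q$ of positive mass and level $k<K$. Condition on the keys of levels less than $k$, which determine $E_Q$. If the walks of $S_\mu(t)$ and $\bar T_\mu(t)$ part at $Q$, then for some $\theta=F_Q^\mu(j)$ the point $t$ lies in exactly one of the sets

$$\{t\in E_Q:R_Q(t)<\theta\},\qquad\{t\in E_Q:U_{i(t),k}<\theta\}.$$

Both are initial segments of $(E_Q,\prec_k)$, so they are nested. The first has measure $\theta\mu(Q)$. Their symmetric difference therefore has measure

$$\Big|\sum_i\lambda(E_Q\cap I_i)\big(\mathbf 1\{U_{i,k}<\theta\}-\theta\big)\Big|.$$

The summands are conditionally independent and centered. By (2), the expectation is at most $\varphi_N(\mu(Q))$. So the set of $t$ whose walks part at $Q$ has expected measure at most $b\,\varphi_N(\mu(Q))$.

The walks that still agree at level $K$ contribute at most $C\sum_\ell2^{(\ell-K)p}\mu(A_\ell)$ to $\|S_\mu-\bar T_\mu\|_{L^p(\lambda)}^p$. This is at most $C\Phi_N(\mu)$, because $2^{-Kp}x\le x/N\le\varphi_N(x)$ on $[0,1]$. Fact 2 now gives

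$$\mathbb E\|S_\mu-\bar T_\mu\|^p_{L^p(\lambda)}\le C\Phi_N(\mu).\tag{3}$$

*Step 2: averaging.* Let $Y=\|\bar T_\mu-\bar T_\nu\|_{L^p(\lambda)}^p$, so that $\mathbb EY=D_\infty^p(\mu,\nu)$. Let $B_\ell$ be the set of $t$ for which the outer of the two starting shells is $A_\ell$. This set does not depend on the keys, and $\lambda(B_\ell)\le\mu(A_\ell)+\nu(A_\ell)$.

The contributions of $B_\ell\cap I_i$ to $Y$ are independent over $i$ and lie in $[0,C2^{\ell p}\lambda(B_\ell\cap I_i)]$. By (2) and the subadditivity of $\varphi_N$,

$$
\mathbb E|Y-\mathbb EY|\le C\sum_\ell2^{\ell p}\varphi_N(\lambda(B_\ell))\le C\big(\Phi_N(\mu)+\Phi_N(\nu)\big).
$$

Since $|Y^{1/p}-(\mathbb EY)^{1/p}|^p\le|Y-\mathbb EY|$, the lemma follows from (3) and the triangle inequality. ∎

### A.2 The proofs related to HCP distance

**Proof of Theorem 1.** (a) Constants here may depend on $\mu$ and $s$. Let $h(x)=\min H_\mu^{-1}(x)$. Then $g=g_\mu$ is the distribution function of $h(X)$. If $\hat g$ is the empirical distribution function of $h(x_1),\dots,h(x_n)$, then

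$$\overline{\mathrm{HCP}}_p(\mu,\mu_n)=\|H_\mu\circ g^{-1}-H_\mu\circ\hat g^{-1}\|_{L^p(\lambda)}.$$

Split $[0,1]$ into $b^k$ equal intervals closed on the right, with $0$ included in the first. The curve maps each interval into its own block of diameter at most $C2^{-k}$. By the dimension assumption, $h(X)$ charges at most $C2^{ks}$ of these intervals.

For almost every $t$, both $g^{-1}(t)$ and $\hat g^{-1}(t)$ lie in charged intervals. If these intervals differ, then $t$ lies between $g(a)$ and $\hat g(a)$, where $a$ is the right endpoint of the earlier one. Since $\mathbb E|g(a)-\hat g(a)|\le n^{-1/2}$, the set of such $t$ has expected measure at most $C\min\{1,2^{ks}/\sqrt n\}$. Summing over the first level at which the intervals differ, and using (1),

$$\mathbb E\overline{\mathrm{HCP}}{}_p^p(\mu,\mu_n)\le C\sum_k2^{-kp}\min\{1,2^{ks}/\sqrt n\}\le C\rho_{2s}(n)^p.$$

Jensen's inequality gives the upper bound.

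For the lower bound, realize $h(x_i)=g^{-1}(V_i)$ with $V_i$ independent and uniform. In terms of the order statistics $V_{(i)}$,

$$\overline{\mathrm{HCP}}_p(\mu,\mu_n)\ge\int_{1/4}^{3/4}\|G_\mu(t)-G_\mu(V_{(\lceil nt\rceil)})\|\,dt.$$

For these $t$, Stirling's formula bounds the beta density of $V_{(\lceil nt\rceil)}$ by $C_0\sqrt n$, with $C_0$ absolute. Since $G_\mu$ has law $\mu$, the integrand is at most $r$ with probability at most $C_0L\sqrt n\,r^s$. Choosing $r$ to make this bound $1/2$ proves the claim.

(b) For $0\le\theta\le\theta_n=1/(2\sqrt n)$, let $\mu^{(\theta)}$ be the image under $H$ of the density equal to $1+\theta$ on $[0,\frac12)$ and $1-\theta$ on $[\frac12,1]$. The curve $H$ preserves Lebesgue measure and is injective outside a null set. Hence $\mu^{(\theta)}$ has density $1\pm\theta$ on the cube, and $G_{\mu^{(\theta)}}(t)=H(t/(1+\theta))$ for $t\le\frac12$.

Take $\theta$ uniform on $[0,\theta_n]$. For $t\in[\frac14,\frac12]$, the variable $t/(1+\theta)$ has density at most $18\sqrt n$. Therefore

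$$\Pr\big(\|H(t/(1+\theta))-H(t)\|\le r\big)\le18\sqrt n\,(2r)^d.$$

Choose $r$ to make this bound $1/2$, and integrate in $t$. It follows that some $\theta$ satisfies $\delta:=\mathrm{HCP}_p(\mu^{(\theta)},\mu_0)\ge cn^{-1/(2d)}$.

The $\chi^2$ divergence between the $n$-fold products of $\mu^{(\theta)}$ and $\mu_0$ is $(1+\theta^2)^n-1<1$. Their total variation distance is thus at most $1/2$. The quantity to be estimated equals $\delta$ under one law and $0$ under the other. Integrating against the minimum of the two product densities shows that the two risks of any estimator sum to at least $\delta/2$.

(c) The empirical bounding box tends to $[0,1]^d$. With probability tending to one, $z$ lies in the interior of one of its $2^d$ first-order blocks. By reflection symmetry, each block has limiting probability $2^{-d}$ of being that block. The empirical mass of the closed block containing $z$ tends in probability to $\frac14+\frac34 2^{-d}<\frac12$.

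Thus, outside an event of vanishing probability, the set $\{G_{\mu_n}=z\}$ has measure $\frac14+o(1)$. It lies in $[0,\frac12]$ if $z$ is in the first block of the curve, and in $[\frac12,1]$ if $z$ is in the last.

The deterministic set $\{G_\mu=z\}$ has measure $\frac14$, so it meets one of these two halves in measure at most $\frac18$. Also

$$\lambda\{0<\|G_\mu-z\|<\tfrac18\}\le4^{-d}\le\tfrac1{16}.$$

Hence, with probability at least $2^{-d}-o(1)$, we have $\|G_{\mu_n}-G_\mu\|\ge\frac18$ on a set of measure at least $\frac1{16}-o(1)$. The lower limit in (c) is therefore at least $2^{-d}/128$. ∎

### A.3 The proofs related to SHCP distance

**Proof of Theorem 2.** By Fact 1, both $S_\mu$ and $T_\mu$ have law $\mu$. Hence $D_N\ge\mathrm W_p$, and $D_N(\mu,\nu)=0$ forces $\mu=\nu$. The other metric axioms are inherited from $L^p$.

Suppose that $\mu$ has $n$ atoms. Form the tree of occupied cells up to level $K$, with a root above the shells and the atoms as leaves. A node with $j$ children causes at most $j-1$ cuts. These numbers sum to $n-1$, so $S_\mu$ has at most $N+n-1$ pieces. The pieces for $\mu$ and $\nu$ both refine $I_1,\dots,I_N$, so their common refinement has at most $N+n+m-2$ pieces. If all masses are multiples of $1/N$, no $I_i$ is cut, which gives the last claim. ∎

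**Proof of Theorem 3.** Put $w_Q=2^{(\ell-k)p}$ for $Q\in\mathcal Q_{\ell,k}$. Since $\|x\|\ge2^{\ell-1}$ on $A_\ell$ for $\ell\ge1$,

$$\sum_Qw_Q\mu(Q)=(1-2^{-p})^{-1}\sum_\ell2^{\ell p}\mu(A_\ell)<\infty.$$

Dominated convergence gives $\Phi_n(\mu)\to0$. By the strong law of large numbers, almost surely $\mu_n(Q)\to\mu(Q)$ for every $Q$, and $\sum_Qw_Q\mu_n(Q)\to\sum_Qw_Q\mu(Q)$. Scheffé's lemma gives $\Delta(\mu,\mu_n)\to0$, and Lemma 1 gives $D_\infty(\mu,\mu_n)\to0$.

Next, $\mathbb E|\mu_n(Q)-\mu(Q)|\le2\varphi_n(\mu(Q))$. By Lemma 1,

$$\mathbb ED_\infty^p(\mu,\mu_n)\le C\,\mathbb E\Delta(\mu,\mu_n)\le C\Phi_n(\mu).\tag{4}$$

Together with the triangle inequality, this proves both expectation bounds for $N=\infty$. For finite $N$, condition on the samples and apply Lemma 2 to the pairs $(\mu,\mu_n)$ and $(\mu_n,\nu_m)$. The additional errors have the required size, because the concavity of $\varphi_N$ gives

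$$\mathbb E\Phi_N(\mu_n)\le\Phi_N(\mu)\le\Phi_n(\mu),$$

and likewise for $\nu$.

Finally, let $a_\ell=\mu(A_\ell)$. Markov's inequality gives $a_\ell\le C'2^{-q\ell}$. At most $C'2^{ks}$ cells of $\mathcal Q_{\ell,k}$ have positive mass. For $a_\ell>0$, the Cauchy–Schwarz inequality gives

$$\sum_{Q\in\mathcal Q_{\ell,k}}\varphi_n(\mu(Q))\le C'a_\ell\min\Big\{1,\sqrt{2^{ks}/(na_\ell)}\Big\}.$$

Apply (1) and the inequality $\rho_s(na_\ell)^p\le a_\ell^{-\kappa}\rho_s(n)^p$ to obtain

$$\Phi_n(\mu)\le C'\rho_s(n)^p\sum_\ell2^{\ell p}a_\ell^{1-\kappa}.$$

The last series is dominated by a convergent geometric series, because $q(1-\kappa)>p$. ∎

**Proof of Corollary 3.1.** The upper bound follows from Theorem 3 with $s=d$ and Jensen's inequality.

The lower bounds are standard. If $d\ge2p$, take $\mu$ uniform. The $n$ balls of radius $\frac12(2n)^{-1/d}$ around the sample have total mass at most $1/2$, so $\mathrm W_p(\mu,\mu_n)\ge cn^{-1/d}$. If $d<2p$, take two equal atoms $x,y$ at distance one. Then $\mathrm W_p(\mu,\mu_n)=|\mu_n(\{x\})-\frac12|^{1/p}$, whose mean is at least $cn^{-1/(2p)}$ by the central limit theorem. ∎

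### A.4 The proofs related to the variants

**Proof of Theorem 4.** Consider mass functions $\alpha,\beta$ carried by $A_0=\Omega_0$. Their walks depend only on $u$. Let $\alpha_k(u)$ be the level-$k$ cell of the $\alpha$-walk, and let $P_N=N^{-1}\sum_i\delta_{U_i}$.

Put $Z=\|T_\alpha-T_\beta\|$. Let $Z_k$ be the distance between the centers of $\alpha_k$ and $\beta_k$, and set $\zeta_k=Z_k^p-Z_{k-1}^p$. Since $Z_0=0$ and $|Z-Z_k|\le C2^{-k}$,

$$Z^p=\sum_{k\ge1}\zeta_k,\qquad|\zeta_k|\le C2^{-kp}+C2^{-k}Z^{p-1}.\tag{5}$$

*Step 1: a uniform deviation bound.* For $k\ge1$, let $\mathcal C_k$ consist of all sets

$$\{u:\alpha_k(u)\in\mathcal A\},\qquad\{u:\pm\zeta_k(u)>y\},$$

where $\alpha$, $\beta$, $\mathcal A\subset\mathcal Q_{0,k}$ and $y\ge0$ are arbitrary. We claim that $\mathcal C_k$ has VC dimension at most $CM$, where $M=b^k$.

Fix $n_0$ points of $[0,1)^{\mathbb N}$ and put $x=n_0/M$. The values of $\alpha_k$ at these points are determined by the number of points sent to each level-$k$ cell. Indeed, these counts determine all coarser counts. Inside a level-$j$ cell, the points go to the children in increasing order of $u_j$, and ties stay together.

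There are therefore at most $\binom{n_0+M}{M}\le(e(1+x))^M$ lists of values. Since $\zeta_k$ is a fixed function of $(\alpha_k,\beta_k)$, the class $\mathcal C_k$ cuts out at most

$$2^M(e(1+x))^M+2(n_0+1)(e(1+x))^{2M}\le(C(1+x))^{3M}$$

subsets of the $n_0$ points. Here we used $n_0+1\le(1+x)^M$. Shattering requires $2^x\le(C(1+x))^3$, which bounds $x$ and proves the claim.

For a class of VC dimension $V$, the expected supremum of $|P_N-P|$ over the class is at most $C\sqrt{V/N}$, with $C$ absolute [14, Theorem 8.3.23]. Our classes have finite-dimensional Borel parametrizations, so these suprema are measurable for the completed law of the keys. Define

$$
\epsilon_k=\sup_{B\in\mathcal C_k}|P_N(B)-P(B)|+\min\{1,\sqrt{b^k/N}\},\qquad\eta^p=\sum_{k\ge1}2^{-kp}\epsilon_k.
$$

By (1), $\mathbb E\eta^p\le C\rho_d(N)^p$. The rest of the proof is deterministic.

*Step 2: comparison of norms.* We show that, for all $\alpha,\beta$,

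$$\big|\|Z\|_{L^p(P_N)}-\|Z\|_{L^p(P)}\big|\le C\eta.\tag{6}$$

Let $a\ge a'$ be these two norms. For a function $f$, let $f^*$ be the decreasing rearrangement of $|f|$ under $P+P_N$, defined on $(0,2)$. Apply the layer-cake formula to the positive and negative parts of $\zeta_k$:

$$
|(P_N-P)\zeta_k|\le2\int_0^\infty\min\big\{\epsilon_k,(P+P_N)(|\zeta_k|>y)\big\}\,dy=2\int_0^{\epsilon_k}\zeta_k^*(v)\,dv.
$$

Put $\psi(v)=\sum_{k\ge1}2^{-k}\mathbf 1\{v<\epsilon_k\}$. This sum is at most twice its largest term, so $\int_0^2\psi^p\le2^p\eta^p$. By (5) and Hölder's inequality,

$$a^p-(a')^p\le C\eta^p+C\int_0^2\psi\,(Z^*)^{p-1}\le C\eta^p+C\eta a^{p-1}.$$

If $a\le\eta$, then (6) is immediate. Otherwise it follows from $a^p-(a')^p\ge a^{p-1}(a-a')$.

*Step 3: replacing ranks by thresholds.* Fix $\mu$ on $\Omega_0$. For a cell $Q$ of positive mass and level $k<K$, and for $0<j<b$, define

$$
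\theta_{Q,j}=\min\Big\{\theta\in[0,1]:\lambda\{t\in E_Q:U_{i(t),k}\le\theta\}\ge\mu(Q)F_Q^\mu(j)\Big\}.
$$

For all other cells, put $\theta_{Q,j}=j/b$. Always set $\theta_{Q,0}=0$ and $\theta_{Q,b}=1$. Define a mass function by $\alpha(A_0)=1$ and $\alpha(Q_j)=(\theta_{Q,j}-\theta_{Q,j-1})\alpha(Q)$.

Let $t\in E_Q$, where $Q$ has level $k<K$. If $U_{i(t),k}<\theta_{Q,j}$, then $R_Q(t)<F_Q^\mu(j)$. If $U_{i(t),k}>\theta_{Q,j}$, then $R_Q(t)\ge F_Q^\mu(j)$. So the walks of $S_\mu(t)$ and $T_\alpha(U_{i(t)})$ can part at $Q$ only when the key equals one of the $b-1$ inner thresholds. This involves at most $b-1$ indices $i$.

Consequently, for $k\le K$ the two walks differ at level $k$ on a set of measure at most $\min\{1,b^k/N\}\le\epsilon_k$. For $k>K$, the same bound holds because $b^k\ge N$. By Fact 2,

$$\|S_\mu-T_\alpha(U_{i(\cdot)})\|_{L^p(\lambda)}\le C\eta.\tag{7}$$

For every $\mathcal A\subset\mathcal Q_{0,k}$, both $\sum_{Q\in\mathcal A}\mu(Q)$ and $\sum_{Q\in\mathcal A}\alpha(Q)=P(\alpha_k\in\mathcal A)$ are within $\epsilon_k$ of $P_N(\alpha_k\in\mathcal A)$. Hence $\sum_{Q\in\mathcal Q_{0,k}}|\alpha(Q)-\mu(Q)|\le4\epsilon_k$. Lemma 1 gives

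$$\|T_\alpha-T_\mu\|_{L^p(P)}\le C\eta.\tag{8}$$

Construct $\beta$ from $\nu$ in the same way. By (7), $D_N(\mu,\nu)$ is within $C\eta$ of $\|Z\|_{L^p(P_N)}$. By (8), $D_\infty(\mu,\nu)$ is within $C\eta$ of $\|Z\|_{L^p(P)}$. Now apply (6). ∎

**Proof of Theorem 5.** Constants may depend on $\mu$ and $\nu$. Write $\widetilde D_N$ for the standardized distance. A point mass equals its empirical measure and has constant maps, so it contributes no error below. We may therefore assume $\sigma_\mu,\sigma_\nu>0$.

The variable $\delta=\|c_{\mu_n}-c_\mu\|+|\sigma_{\mu_n}-\sigma_\mu|$ is bounded. It satisfies $\mathbb E\delta\le Cn^{-1/2}$, because $\sigma_{\mu_n}$ is within $\|c_{\mu_n}-c_\mu\|$ of the sample average of $\|x_i-c_\mu\|$. Hence the event $\sigma_{\mu_n}<\sigma_\mu/2$ has probability at most $Cn^{-1/2}\le C\rho_d(n)^p$, and likewise for $\nu$. All distances are bounded, so we may restrict every expectation to the complement of these two events.

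On this complement, all standardized measures lie in a fixed bounded set. By Theorem 3, each has $\Phi_N\le\Phi_n\le C\rho_d(n)^p$. Inequality (3), multiplied by the bounded scale factors, applies to the standardized maps. Step 2 of Lemma 2 applies with a bounded integrand. Therefore

$$\mathbb E|\widetilde D_N(\mu_n,\nu_n)-\widetilde D_\infty(\mu_n,\nu_n)|^p\le C\rho_d(n)^p.$$

By the triangle inequality and symmetry, it remains to bound $\mathbb E\widetilde D_\infty^p(\mu_n,\mu)$. Let $\gamma$ be the empirical measure of the points $(x_i-c_\mu)/\sigma_\mu+\xi$. Lemma 1 gives

$$\widetilde D_\infty^p(\mu_n,\mu)\le C\delta^p+C\Delta(\gamma,\mu^\xi)+C\Delta((\mu_n)^\xi,\gamma).$$

The first term has mean at most $Cn^{-1/2}$. Given $\xi$, the measure $\gamma$ is an empirical measure of $\mu^\xi$. By (4) and Theorem 3, the second term has mean at most $C\rho_d(n)^p$.

For the third term, corresponding atoms have the form $y_i+\xi$ and $y_i'+\xi$, where $y_i,y_i'$ do not depend on $\xi$ and $\|y_i-y_i'\|\le C\delta$. Every level-$k$ cell is a union of cubes of the grid $2^{-k}\mathbb Z^d$. Given the sample, the two atoms thus lie in different level-$k$ cells with probability at most $\min\{1,C2^k\delta\}$. Only boundedly many shells occur, so

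$$\mathbb E\Delta((\mu_n)^\xi,\gamma)\le C\sum_k2^{-kp}\min\{1,2^k/\sqrt n\}\le C\rho_d(n)^p,$$

by (1) and $d\ge2$. ∎
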